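# Neural Scaling Laws for Every Spectrum and Every Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paquette, Paquette, Xiao and Pennington showed that the loss of one-pass SGD on power-law random features is comparable to a forcing function plus a kernel function. Their theorem concerns a deterministic equivalent, Gaussian data, part of the plane of exponents, and learning rates up to half the convergence threshold. We prove a two-sided estimate of the exact expected loss for every covariance, embedding, target, batch size and learning rate. The data need only satisfy a two-sided fourth-moment bound, and the constants do not deteriorate at the threshold. There the two-term law fails: its terms are amplified by different powers of a time-dependent stability margin, and a third term appears. For Gaussian embeddings we evaluate the law for general covariances and targets. For power laws we obtain one formula on the whole phase plane, and the compute-optimal exponents at every polynomial distance from the threshold, including the threshold itself.

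## 1 Introduction

Scaling laws are used to choose the size of a model before it is trained. The learning rate is tuned separately, and how close tuned language models come to mean-square instability is a subject of current study [3, 15]. This raises a question: *what is the scaling law when the learning rate may be arbitrarily close to the largest stable value, and how much of that law depends on the data being Gaussian with a power-law spectrum?*

We study this question in the linear random features model of [17]. A model with $d$ parameters, trained for $r$ steps with batch size $B$, costs
$$\mathfrak f=rBd$$
operations, and one wants the $d$ that minimizes the loss for a given $\mathfrak f$.

The main theorem of [17] (Theorem 2.1 there) estimates the solution of a deterministic Volterra equation that models the loss. With learning rate $\gamma$, the solution is comparable to the forcing function plus $(\gamma B)^{-1}$ times the kernel function. The data are Gaussian with variances $j^{-2\alpha}$, and the target has entries $j^{-\beta}$. The theorem requires $\alpha>1/4$, $\alpha+\beta>1/2$ and $\beta<1+2\alpha$. It excludes the critical lines, and it keeps $\gamma$ and $B$ below half the convergence threshold.

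**Main contributions.** We remove all of these restrictions.

*A law for every problem.* Theorem 2.2 bounds the exact expected loss above and below by the same expression, with different constants. It holds for arbitrary spectra and for non-Gaussian data, where there is in general no scalar Volterra equation. It is uniform in the distance to the exact threshold.

*Random features without power laws.* Theorem 2.3 shows that the three components of the forcing function found in [17] exist for general covariances and targets. Each is an elementary sum.

*New exponents near the threshold.* For $2\alpha<1$, the curves of [17] persist up to the threshold, until the model reaches its capacity. For $2\alpha>1$ they do not. At the threshold the loss decays like $r^{-\min\{1,2\beta\}/(2\alpha)}$ for $\beta>0$, $\beta\ne1/2$. At relative distance $\mathfrak f^{-\zeta}$, the optimal size $\mathfrak f^{1/2}$ of Phase III becomes $\mathfrak f^{(1-\zeta)/2}$, down to $\mathfrak f^{1/(2\alpha+1)}$.

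**Related work.** The model, the forcing and kernel functions, and the phase diagram come from [17]. For a fixed stable learning rate and power-law spectra, generating functions give the long-time loss under a closure assumption on fourth moments [20, 25]. The prefactors there diverge like the inverse and the inverse square of the stability margin. Theorem 2.2 shows how these divergences are cut off at finite time.

Wang, Liu and Chen [21] characterize when the forcing and the kernel are separately power laws, and they treat schedules for the deterministic equivalent. Wen et al. [22] obtain leading constants for single runs on power-law models, with growing batches or vanishing learning rates. For general spectra, the bounds of [23, 26, 27] keep the noise feedback a fixed distance below its critical value. We know of no earlier two-sided estimate for general spectra that is uniform up to the threshold. Appendix A credits the techniques we use.

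### 1.1 Problem Setup: SGD on General Linear Features

Let $D=\operatorname{diag}(\sigma_1,\dots,\sigma_v)$ with $\sigma_1\ge\dots\ge\sigma_v>0$. Samples are $x=D^{1/2}z$, where $\mathbb E\,zz^T=I$. For an embedding $W\in\mathbb R^{v\times d}$, $W\neq0$, and a target $b\in\mathbb R^v$, the loss is
$$\mathcal P(\theta)=\mathbb E_x\big(\langle W^Tx,\theta\rangle-\langle x,b\rangle\big)^2 .$$

**Assumption 1 (Fourth moments).** Put $\mathcal S(X)=\mathbb E[(zz^T-I)X(zz^T-I)]$. There is $\kappa\ge1$ such that
$$\kappa^{-1}(\operatorname{tr}X)I\preceq\mathcal S(X)\preceq\kappa(\operatorname{tr}X)I\qquad\text{for all }X\succeq0 .$$

This is the pair of conditions used in [27]. If $z$ has independent centered coordinates with fourth moments $m_j$, then
$$\mathcal S(X)=X+(\operatorname{tr}X)I+\operatorname{diag}\big((m_j-3)X_{jj}\big).$$
So Gaussian data have $\kappa=2$. Since this expression is positive semidefinite when all $m_j=1$, the assumption holds whenever the $m_j$ stay in a compact subset of $(1,\infty)$. Label noise can be included as a coordinate of $x$ on which $W$ vanishes.

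**Algorithmic set-up.** Starting from $\theta_0=0$ and using independent samples, SGD is
$$\theta_{r+1}=\theta_r-\gamma\sum_{i=1}^BW^Tx_r^i\big(\langle W^Tx_r^i,\theta_r\rangle-\langle x_r^i,b\rangle\big).$$

**Main goal.** We estimate $P(r)=\mathbb E[\mathcal P(\theta_r)\mid W]$ uniformly in all parameters.

**Notation.** The matrix $K=D^{1/2}WW^TD^{1/2}$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_v\ge0$ and orthonormal eigenvectors $e_j$. We put $u_0=D^{1/2}b$ and $p_j=\langle e_j,u_0\rangle^2$, so that $\sum_j p_j=P(0)$. A superscript $+$ denotes the pseudoinverse. The positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants. They depend only on $\kappa$ unless stated otherwise.

## 2 Learning Dynamics of SGD at Every Learning Rate

The second-moment matrix of the residual evolves under $\mathcal T=\mathcal Q+\mathcal N$, where
$$\mathcal QX=(I-\gamma BK)X(I-\gamma BK),\qquad \mathcal NX=\gamma^2B\,K\mathcal S(X)K .$$
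Let $\mathbb V$ be the space of symmetric matrices whose range lies in that of $K$. For $\gamma B\lambda_1<2$, let $\rho$ be the spectral radius of $\mathcal N(I-\mathcal Q)^{-1}$ on $\mathbb V$. It plays the part of the kernel norm in [17]. We call $\delta=1-\rho$ the *stability margin*.

**Proposition 2.1 (Convergence threshold).** *On $0<\gamma<2/(B\lambda_1)$, $\rho$ increases strictly and continuously from $0$ to $\infty$. Let $\gamma_c$ solve $\rho=1$. Then $\gamma_c\asymp(\operatorname{tr}K+B\lambda_1)^{-1}$, and for $\gamma\le\gamma_c$,*
$$1-\frac\gamma{\gamma_c}\le\delta\le(1+\kappa B)\Big(1-\frac\gamma{\gamma_c}\Big),\qquad \gamma B\lambda_1\le2-\frac2{1+\kappa B}.$$

For $\gamma\le\gamma_c$, give each mode a rate $y_j\in[0,1]$ and a weight $w_j$:
$$y_j=1-(1-\gamma B\lambda_j)^2,\qquad w_j=\frac{\gamma\lambda_j}{2-\gamma B\lambda_j}.$$
The forcing function, the kernel function and the accumulated forcing are
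$$\mathscr F(t)=\sum_jp_je^{-ty_j},\qquad \mathscr K(t)=\sum_jw_jy_je^{-ty_j},\qquad S_r=\sum_j\frac{p_j}{y_j+1/r}.$$
We also need
$$\psi(s)=\delta+\sum_j\frac{w_j\,s}{s+y_j},\qquad \Delta_r=\psi(1/r),\qquad \omega_r=\frac{\psi(1/r)}{\psi'(1/r)} .$$
The *running margin* $\Delta_r$ adds to $\delta$ the part of the noise feedback that has not yet arrived by time $r$. For $\vartheta>0$ put
$$\Psi_\vartheta(r)=\frac{\mathscr F(\vartheta r)}{\Delta_r}+\frac{S_r\,\mathscr K(\vartheta r)}{\Delta_r^2}+\frac{S_r}{r\Delta_r}\,e^{-\vartheta r\omega_r}.\tag{1}$$

**Theorem 2.2 (Loss curve for every problem).** *Suppose Assumption 1 holds, and fix $A>1$. There are $c,C>0$, depending only on $\kappa$ and $A$, such that for all $v,d,D,W,b,B$, all $0<\gamma\le\gamma_c$ and all $r\ge1$,*
$$c\,\Psi_C(r)-A^{-r}P(0)\ \le\ P(r)\ \le\ C\,\Psi_c(r).\tag{2}$$
*If $\gamma>\gamma_c$, the largest eigenvalue $\Lambda$ of $\mathcal T$ on $\mathbb V$ exceeds $1$. Then (2) holds for $\Lambda^{-r}P(r)$, with*
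$$\delta=0,\qquad y_j=1-\frac{(1-\gamma B\lambda_j)^2}{\Lambda},\qquad w_j=\frac{\gamma^2B\lambda_j^2}{\Lambda y_j}.$$

**Remark (The subtracted term).** It matters only when a very large batch removes almost all the error in a single step. If $\gamma B\lambda_1\le1/2$, then $P(r)\ge4^{-r}P(0)$. Otherwise $P(r+1)\ge\kappa^{-1}\gamma^2B\lambda_1^2P(r)\ge P(r)/(4\kappa B)$. So the term can be deleted when $\gamma B\lambda_1\le1/2$, and also when $B$ is bounded, as it is in [17].

**Remark (The third term is needed).** Take $K=I_v$, $B=1$, Gaussian data and $\delta$ small. Then $P(r)=(1-2\gamma+\gamma^2(v+2))^rP(0)$ decays at a rate of order $\delta/v$. Both $\mathscr F$ and $\mathscr K$ decay at the much faster rate $1/v$. The third term of (1) describes this collective mode, which the noise feedback creates.

**Remark (Volterra equations).** The proof also gives (2), with $\kappa=1$, for any scalar Volterra equation whose forcing and kernel are positive mixtures of sequences $(1-y)^r$ with $y\in[0,1]$, and whose kernel norm is $1-\delta\le1$. See the end of Appendix C. The deterministic equation of [17] is of this kind.

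### 2.1 Forcing and kernel functions for a general covariance

We now evaluate (1) for a random embedding. Set $\sigma_j=b_j=0$ for $j>v$.

**Assumption 2 (Gaussian embedding, no cliff at index $d$).** The entries of $W$ are independent $N(0,1/d)$. For some $\epsilon_0\in(0,1/2)$, with $d_-=\lfloor(1-\epsilon_0)d\rfloor$ and $d_+=\lceil(1+\epsilon_0)d\rceil$,
$$\epsilon_0\,\sigma_{d_-}\le\frac1d\sum_{j>d_+}\sigma_j .$$

There is no condition on $b$, or on the eigenvalues before index $d_-$. The assumption holds for every covariance when $v<d_-$. It holds for power laws when $v/d$ stays away from $1$.

Put
$$\tau=\frac1d\sum_{j>d}\sigma_j,\qquad \bar\lambda_j=\sigma_j+\tau .$$
Define $\bar{\mathscr F}=\mathscr F_0+\mathscr F_{pp}+\mathscr F_{ac}$, keeping the subscripts of [17]:

1. *Capacity:* $\mathscr F_0=\sum_j\min\{\sigma_j,\tau\}\,b_j^2$.
2. *Aligned features:* $\mathscr F_{pp}(t)=\sum_{j\le d}\sigma_jb_j^2e^{-t\sigma_j}$.
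3. *Distorted features:* $\mathscr F_{ac}(t)=d^{-1}\sum_{i<j\le d}b_i^2\sigma_je^{-t\sigma_j}$.

Let $\bar\mu$ be the measure whose Laplace transform is $\bar{\mathscr F}$. With sums over $j\le d$, put
$$\bar{\mathscr K}(t)=\gamma\sum_j\bar\lambda_j^2e^{-t\bar\lambda_j},\qquad \bar S=\int\frac{t\,\bar\mu(d\lambda)}{1+t\lambda},$$
$$\bar\Delta=\delta+\gamma\sum_j\frac{\bar\lambda_j}{1+t\bar\lambda_j},\qquad \chi=\gamma\sum_j\frac{t\bar\lambda_j^2}{(1+t\bar\lambda_j)^2},$$
$$\bar\Psi_\vartheta(t)=\frac{\bar{\mathscr F}(\vartheta t)}{\bar\Delta}+\frac{\bar S}{\bar\Delta}\left[\frac{\bar{\mathscr K}(\vartheta t)}{\bar\Delta}+\frac{e^{-\vartheta\bar\Delta/\chi}}t\right].\tag{3}$$

**Theorem 2.3 (Random features).** *Suppose Assumptions 1 and 2 hold, and let $\epsilon>0$. There are $c,C,d_0$, depending only on $\kappa,\epsilon_0,\epsilon$, with the following property. For every $d\ge d_0$ and $t_0>0$, with probability at least $1-\epsilon$ over $W$,*
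$$c\,\bar\Psi_C(t)-4^{-r}P(0)\le P(r)\le C\,\bar\Psi_c(t),\qquad t=\gamma Br,$$
*simultaneously for all $\gamma,B,r$ with $\gamma\le\gamma_c$, $\gamma B\lambda_1\le2-\epsilon_0$ and $t\in[t_0,2t_0]$.*

By Proposition 2.1, the condition on $\gamma B\lambda_1$ is automatic for bounded $B$ and small $\epsilon_0$. The realization of $W$ and the law of $z$ enter (3) only through the number $\delta$.

## 3 The Phases near the Threshold

Let $\sigma_j=j^{-2\alpha}$ and $b_j=j^{-\beta}$. For $t=\gamma Br\ge1$ put
$$J=\min\{t^{1/(2\alpha)},\ \tau^{-1/(2\alpha)},\ d\},\qquad N=\sum_{j\le J}j^{-2\beta},\qquad \Sigma(q)=\sum_{J\le j\le v}j^{-q},$$
$$\Phi=\Sigma(2\alpha+2\beta)+\frac Nd\,\Sigma(2\alpha).$$

**Theorem 3.1 (Power-law random features).** *Let $\alpha>0$, $\beta\in\mathbb R$ and $\epsilon,\epsilon_0\in(0,1/2)$. Suppose that Assumption 1 holds, that $W$ has independent $N(0,1/d)$ entries, that $v\ge(1+\epsilon_0)d$, and that $\tau\le1$. For $d\ge d_0$, with probability at least $1-\epsilon$,*
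$$P(r)\asymp\begin{cases}\dfrac{\Phi}{\delta+\gamma\Sigma(2\alpha)}+\dfrac{\gamma N\,\Sigma(4\alpha)}{(\delta+\gamma\Sigma(2\alpha))^2},&1\le t\le1/\tau,\\[3mm]\dfrac{\Phi}{\delta+\gamma d/t},&t\ge1/\tau,\end{cases}\tag{4}$$
*simultaneously for all $r$, $B$ and $\gamma\le\gamma_c$ with $\gamma B\lambda_1\le2-\epsilon_0$. The constants and $d_0$ depend only on $\alpha,\beta,\kappa,\epsilon_0,\epsilon$.*

For $\delta\asymp1$ and the exponents allowed in [17], (4) is the four-term law of that paper. It also covers $\alpha\le1/4$, every $\beta$, all critical lines, and the point $\alpha=\beta=1/2$. For $2\alpha<1$ it allows $v$ up to order $d^{1/(1-2\alpha)}$.

**Below the high-dimensional line.** If $2\alpha<1$, then $\gamma\Sigma(2\alpha)\asymp\gamma\operatorname{tr}D\asymp1-\delta$. The denominators in the first line of (4) are therefore of order one, even at $\gamma=\gamma_c$.

**Above the high-dimensional line.** If $2\alpha>1$, the running margin for $t\le1/\tau\asymp d^{2\alpha}$ is of order $\delta+\gamma t^{-1+1/(2\alpha)}$. At $\gamma=\gamma_c$, with $\alpha+\beta>1/2$, (4) reduces to $P(r)\asymp N/J$. For $\beta\ne1/2$ this is $r^{-\min\{1,2\beta\}/(2\alpha)}$. So for $\beta>0$, faster spectral decay gives slower learning at the threshold.

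**After the model reaches capacity.** If $\delta\ll\gamma d\tau$, the loss *grows* linearly after time $1/\tau$, until it reaches order $\Phi/\delta$. Training longer then hurts, although the algorithm is stable and never reuses a sample.

### 3.1 Compute-optimal Curves near the Threshold

**Proposition 3.2 (Compute-optimal exponents).** *Let $2\alpha>1$, $\beta>0$ and $\beta\ne1/2$, and fix $B$. Take $\gamma=(1-\frac12\mathfrak f^{-\zeta})\gamma_c$ with $\zeta\in[0,\infty]$, and put*
$$\bar\zeta=\min\Big\{\zeta,\frac{2\alpha-1}{2\alpha+1}\Big\},\qquad \beta_\zeta=\alpha\,\frac{1-\bar\zeta}{1+\bar\zeta}.$$
*With $r=\mathfrak f/(Bd)$, the right side of (4) is minimized at $d^\star\asymp\mathfrak f^{\xi}$. Its minimum is of order $\mathfrak f^{-\eta}$, where:*

| Phase | Region | $\xi$ | $\eta$ |
|---|---|---|---|
| Ia | $\beta<\frac12$ | $\frac1{2\alpha+1}$ | $\frac{2\alpha+2\beta-1}{2\alpha+1}-\bar\zeta$ |
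| II | $\frac12<\beta<\beta_\zeta$ | $\frac\beta{\alpha+\beta}$ | $1-\frac1{2(\alpha+\beta)}-\bar\zeta$ |
| III | $\beta>\frac12,\ \beta\ge\beta_\zeta$ | $\frac{1-\bar\zeta}2$ | $1-\frac{1+\bar\zeta}{4\alpha}-\bar\zeta$ |

At $\zeta=0$ these are the exponents of [17]. As $\zeta$ grows, Phase III takes over Phase II, which disappears at $\zeta=(2\alpha-1)/(2\alpha+1)$. From there on, including at $\gamma=\gamma_c$,
$$\xi=\frac1{2\alpha+1},\qquad\eta=\frac{\min\{1,2\beta\}}{2\alpha+1}.$$

**Conclusion.** The description of the loss by a forcing function and a kernel function needs neither Gaussian data nor power laws. With a running margin and one collective mode, it holds at every learning rate. Our estimates concern the loss averaged over the samples, and they do not identify leading constants. The case $v/d\to1$ is covered by Theorem 2.2 but not by the explicit formulas (3) and (4).

---

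# Supplementary material

**Outline.** Appendix A discusses further related work. Appendix B derives an operator renewal equation and proves Proposition 2.1. Appendix C proves Theorem 2.2, and Appendix D proves Theorem 2.3. Appendix E proves Theorem 3.1 and Proposition 3.2.

## A Additional Related Work

**SGD for least squares.** The second-moment operator and the variational description of its threshold are known [9, 12, 16]. Proposition 2.1 records the form we need. Last-iterate rates under power-law conditions also appear in [19, 24].

**Renewal theory.** For a fixed regularly varying kernel, the subcritical and critical asymptotics go back to [5] and [10]. The counting identity in Lemma C.3 is a standard tool of that subject. Operator renewal sequences were developed in [11, 18]. Kim and Mimica [13] estimate potential densities of subordinators through a Bernstein function and its derivative, with a scaling hypothesis for the lower bound. Our $\psi$ is such a function, and the third term of (1) lets us avoid any scaling hypothesis.

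**Random features.** The eigenvalue estimate in Lemma D.1 follows [1, 14]. For ridge regression, a term analogous to $\mathscr F_{ac}$ appears in [8]. Lemma D.2 concerns sharp spectral projections. Its proof adapts the perturbation argument of [7] and the leave-out method of random matrix theory.

## B Derivation of the Renewal Equation

The residual $u_r=D^{1/2}(b-W\theta_r)$ satisfies $|u_r|^2=\mathcal P(\theta_r)$ and
$$u_{r+1}=(I-\gamma BK)u_r-\gamma K\sum_{i=1}^B\big(z_r^i(z_r^i)^T-I\big)u_r .$$
Hence $P(r)=\operatorname{tr}\mathcal T^r(u_0u_0^T)$.

Put $E=\gamma^2BK^2$, and give $\mathbb V$ the inner product
$$\langle X,X'\rangle=(\gamma^2B)^{-1}\operatorname{tr}(K^+XK^+X').$$
Then $\langle E,X\rangle=\operatorname{tr}X$ and $\langle X,\mathcal NX'\rangle=\operatorname{tr}(X\mathcal S(X'))$. For $\gamma B\lambda_1<2$, the following properties hold.

- **(P1)** $\mathcal Q$ and $\mathcal N$ are self-adjoint on $\mathbb V$ and preserve its positive semidefinite cone, and $\|\mathcal Q\|<1$. The matrix $E$ is interior to the cone. Elements of the cone have nonnegative inner products.
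- **(P2)** $\kappa^{-1}(\operatorname{tr}X)E\preceq\mathcal NX\preceq\kappa(\operatorname{tr}X)E$ for all $X\succeq0$, whether or not $X\in\mathbb V$.
- **(P3)** $E=\sum_jE_j$, where $E_j=\gamma^2B\lambda_j^2e_je_j^T\succeq0$, $\mathcal QE_j=(1-y_j)E_j$ and $\operatorname{tr}E_j=w_jy_j$.

Define
$$f_n=\sum_jp_j(1-y_j)^n,\qquad k_n=\operatorname{tr}\mathcal Q^nE=\sum_jw_jy_j(1-y_j)^n,\qquad h_n=\operatorname{tr}\mathcal T^nE .$$
The identity $\mathcal T^r=\mathcal Q^r+\sum_{n<r}\mathcal T^n\mathcal N\mathcal Q^{r-1-n}$ and (P2) give
$$P(r)\asymp f_r+\sum_{n<r}h_nf_{r-1-n}.\tag{5}$$
Summing geometric series gives
$$\sum_{n<r}f_n\asymp S_r\le rP(0).\tag{6}$$

It remains to estimate $h_n$. Applying (P2) at every step would move the threshold by a constant factor, so we keep the operators. Put $\mathcal A_m=\mathcal N\mathcal Q^{m-1}$ for $m\ge1$, and $\mathcal U_0=I$. Expanding $\mathcal T^{l-1}$ gives the renewal expansion
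$$\mathcal U_l:=\mathcal N\mathcal T^{l-1}=\sum_{i\ge1}\ \sum_{m_1+\dots+m_i=l}\mathcal A_{m_1}\cdots\mathcal A_{m_i},\qquad l\ge1.\tag{7}$$

We use the Perron–Frobenius theorem for cones [2, Chapter 1]. It says that, in finite dimension, a linear map preserving a closed pointed convex cone with nonempty interior has an eigenvector in the cone for its spectral radius. Apply it to $\sum_m\mathcal A_m=\mathcal N(I-\mathcal Q)^{-1}$. We get $V\succeq0$, $V\ne0$, with
$$\sum_m\mathcal A_mV=\rho V.$$
By (P2), this map sends $E$ to a matrix between $\kappa^{-1}(\sum_j w_j)E$ and $\kappa(\sum_j w_j)E$. Iterating gives
$$\kappa^{-1}\sum_jw_j\le\rho\le\kappa\sum_jw_j .\tag{8}$$

Write $X\simeq X'$ for $cX'\preceq X\preceq CX'$. The matrix $V$ is the image under $\mathcal N$ of an element of the cone. By (P2), we can therefore normalize it so that $V\simeq E$.

Let $\mathcal B$ be a nonnegative combination of products of the $\mathcal A_m$, the empty product included. Put $[\mathcal B]=\operatorname{tr}(\mathcal BV)/\operatorname{tr}V$, which is linear in $\mathcal B$. The matrix $\mathcal BV$ is also the image under $\mathcal N$ of an element of the cone. So (P2) gives
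$$\mathcal BV\simeq[\mathcal B]V,\qquad[\mathcal B\mathcal B']\asymp[\mathcal B][\mathcal B'],\qquad[\mathcal A_m]\asymp k_{m-1},\qquad[\mathcal U_l]\asymp h_{l-1}\quad(l\ge1).\tag{9}$$

**Proof of Proposition 2.1.** By self-adjointness, $\rho$ is the maximum of $\langle X,\mathcal NX\rangle/\langle X,(I-\mathcal Q)X\rangle$. The maximum is attained at $(I-\mathcal Q)^{-1}V\succeq0$. Thus
$$\frac1\rho=\min_{X\in\mathbb V,\ X\succeq0,\ X\neq0}\frac{2\gamma^{-1}\operatorname{tr}(K^+X^2)-B\operatorname{tr}X^2}{\operatorname{tr}(X\mathcal S(X))}.$$
So $\rho$ is continuous and $\rho/\gamma$ is nondecreasing. Its limits at the endpoints follow from (8). In particular $\rho\le\gamma/\gamma_c$ for $\gamma\le\gamma_c$, which is the lower bound on $\delta$.

Now insert the minimizer for $\gamma_c$, and use $\operatorname{tr}X^2\le(\operatorname{tr}X)^2\le\kappa\operatorname{tr}(X\mathcal S(X))$. This gives
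$$1/\rho-1\le(1+\kappa B)(\gamma_c/\gamma-1).$$
Multiplying by $\rho\le\gamma/\gamma_c$ gives the upper bound on $\delta$.

By (8), $w_1\le\kappa$, which rearranges to the bound on $\gamma B\lambda_1$. Also by (8), $\gamma_c\operatorname{tr}K\le2\kappa$, and $\gamma_c\operatorname{tr}K\ge1/\kappa$ whenever $\gamma_cB\lambda_1\le1$. This gives the order of $\gamma_c$. ∎

## C Analysis of the Renewal Equation

Assume $\gamma\le\gamma_c$. Fix $r\ge1$, and write $\Delta=\Delta_r$ and $\omega=\omega_r$. Note that
$$\psi'(1/r)=\sum_j\frac{w_jy_j}{(y_j+1/r)^2}=\frac\Delta\omega .\tag{10}$$

### C.1 The running margin

Put $g(s)=\sum_{n\ge0}h_n(1+s)^{-n-1}$ and $H_r=1+\sum_{n<r}h_n$.

**Lemma C.1.**

1. *$1+g(s)\asymp1/\psi(s)$ for all $s>0$.*
2. *$\|\mathcal T\|\le1$ on $\mathbb V$. Moreover $0\le h_m\le h_n\le\kappa$ whenever $n$ is even and $n\le m$.*
3. *$H_r\asymp1/\Delta$, and $c/r\le\Delta\le C$.*

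*Proof.* Let $\hat{\mathcal A}=\sum_m(1+s)^{-m}\mathcal A_m$. Summing geometric series gives
$$\sum_m\big(1-(1+s)^{-m}\big)k_{m-1}=\psi(s)-\delta.$$
By (9),
$$V-\hat{\mathcal A}V=\delta V+\sum_m\big(1-(1+s)^{-m}\big)\mathcal A_mV\simeq\psi(s)V .$$
In particular $\hat{\mathcal A}V\preceq(1-c\psi(s))V$, so $\sum_i\hat{\mathcal A}^i$ converges. By (7) it equals $\sum_l(1+s)^{-l}\mathcal U_l$. Apply this cone-preserving map to the last display and take traces. This proves the first claim.

It follows that $\operatorname{tr}\mathcal T^nE$ grows subexponentially. Every element of $\mathbb V$ lies between two multiples of $E$, and $\mathcal T$ is self-adjoint, so $\|\mathcal T\|\le1$. Hence there is a positive measure $\varrho$ on $[0,2]$ with
$$h_n=\langle E,\mathcal T^nE\rangle=\int(1-u)^n\varrho(du),\qquad g(s)=\int\frac{\varrho(du)}{s+u}.\tag{11}$$
Also $h_n\ge0$, and $h_0\le\sum_j w_j\le\kappa$. This proves the second claim.

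Clearly $H_r\le e(1+g(1/r))$. At least $r/2$ of the indices $n<r$ are even, so $h_m\le2H_r/r$ for $m\ge r$. This gives $1+g(1/r)\le3H_r$. Finally, $\psi(1)\asymp1$ by (8), and $\psi$ is nonnegative, increasing and concave. So $\psi(1)/r\le\Delta\le\psi(1)$. ∎

### C.2 Upper bound

**Lemma C.2.** *If $r\ge16$ and $n\ge r/2-1$, then*
$$h_n\le C\left(\frac{\mathscr K(r/16)}{\Delta^2}+\frac{e^{-cr\omega}}{r\Delta}\right).$$

*Proof.* By Lemma C.1(2) and (9),
$$h_n\le\frac Cr\sum_{r/4\le l\le r/2}[\mathcal U_l].\tag{12}$$
Put $y_*=c_0\omega$, where $c_0=c_0(\kappa)$ is a small constant chosen below. If $y_*\le1/r$, the bound $h_n\le CH_r/r$ is enough. So assume $y_*>1/r$.

*Labelling the factors.* Split $\mathcal A_m=\sum_j\mathcal A_m^j$, where
$$\mathcal A_m^j=\frac{w_jy_j(1-y_j)^{m-1}}{k_{m-1}}\,\mathcal A_m .$$
If $k_{m-1}=0$, then $\mathcal A_m=0$ and we set $\mathcal A_m^j=0$. By (9),
$$\mathcal A_m^jV\simeq w_jy_j(1-y_j)^{m-1}V.$$
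Insert this splitting into (7). Let $\mathcal U_l^{\ge y}$ be the sum of the products all of whose labels satisfy $y_j\ge y$, with $\mathcal U_0^{\geq y}=I$. We claim that
$$\sum_{l\ge0}e^{ly/4}\,[\mathcal U_l^{\ge y}]\le\frac C\Delta\qquad\text{for }1/r\le y\le y_* .\tag{13}$$

For $y_j\ge y$,
$$\sum_{m\ge1}y_j(1-y_j)^{m-1}(e^{my/4}-1)=\frac{y_j}{y_j+e^{-y/4}-1}-1\le\frac y{3y_j}.$$
Start from $\sum_m\mathcal A_mV=(1-\delta)V$, remove the labels with $y_j<y$, and insert the exponential weights. This gives
$$\sum_{j:\,y_j\ge y}\sum_me^{my/4}\mathcal A_m^jV\preceq\Big(1-\delta-c\sum_{y_j<y}w_j+Cy\sum_{y_j\ge y}\frac{w_j}{y_j}\Big)V .\tag{14}$$
Since $y\ge1/r$, (10) gives
$$y\sum_{y_j\ge y}\frac{w_j}{y_j}\le\frac{4y\Delta}\omega\le4c_0\Delta.$$
By the definition of $\Delta$,
$$\Delta\le\delta+\sum_{y_j<y}w_j+\frac1r\sum_{y_j\ge y}\frac{w_j}{y_j}\le\delta+\sum_{y_j<y}w_j+4c_0\Delta .$$
So for small $c_0$, the coefficient in (14) is at most $1-c\Delta$. Summing the powers of the operator in (14) proves (13).

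*Marking the slowest factor.* Consider a labelled product that is not counted in $\mathcal U_l^{\ge y_*}$, and mark a factor whose label has the smallest rate. By (9),
$$[\mathcal U_l]\le[\mathcal U_l^{\ge y_*}]+C\sum_{j:\,y_j<y_*}\ \sum_{l'+m+l''=l}[\mathcal U_{l'}^{\ge y_j}]\;w_jy_j(1-y_j)^{m-1}\;[\mathcal U_{l''}^{\ge y_j}] .$$
Let $r/4\le l\le r/2$.

- If $y_j<1/r$, the inner sum is at most $Cw_jy_jH_r^2$.
- If $y_j\ge1/r$, use $(1-y_j)^{m-1}\le e\cdot e^{-my_j/4}$ and (13) with $y=y_j$. The inner sum is then at most $Cw_jy_je^{-ly_j/4}/\Delta^2$.

The sum over $j$ is therefore at most $C\mathscr K(r/16)/\Delta^2$. Also, by (13),
$$\sum_{l\ge r/4}[\mathcal U_l^{\ge y_*}]\le Ce^{-ry_*/16}/\Delta.$$
Substituting both bounds into (12) proves the lemma. ∎

### C.3 Lower bound

**Lemma C.3.** *If $R\ge4r$ is even and $0\le n<r$, then*
$$h_n+Cr^22^{-R/2}\ge c\left(\frac{\mathscr K(2R)}{\Delta^2}+\frac{e^{-CR\omega}}{r\Delta}\right).$$

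*Proof.* We first prove the inequality with $h_R$ in place of $h_n$.

*Step 1: the kernel term.* By (7),
$$l\,\mathcal U_l=\sum_{l'+m+l''=l}m\,\mathcal U_{l'}\mathcal A_m\mathcal U_{l''},$$
because each product is counted $m_1+\dots+m_i=l$ times on the right. Take $l=R+1$ and keep the terms with $l',l''\le r$. They have $m\ge l/2$ and $k_{m-1}\ge k_R$. Hence
$$h_R\ge c\,k_RH_r^2\ge c\,k_R/\Delta^2 .\tag{15}$$
For $y\in[0,1]$, treating $y\le1/2$ and $y>1/2$ separately shows that
$$(1-y)^R\ge e^{-2Ry}-e^{-R}.\tag{16}$$
So $k_R\ge\mathscr K(2R)-\kappa e^{-R}$. Since $\Delta\ge c/r$, this gives the first term.

*Step 2: the collective term.* Put $y=4M\omega$, where $M=M(\kappa)\ge1$ is large. If $y>1/2$, then $e^{-9MR\omega}/(r\Delta)\le Ce^{-R}$, and there is nothing to prove. So assume $y\le1/2$.

Suppose first that $\psi(y)\ge M\Delta$. For $u\ge0$ we have
$$\frac1{1/r+u}-\frac2{y+u}\le r\,\mathbf 1_{\{u\le y\}}.$$
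By (11) and Lemma C.1(1), for large $M$,
$$r\varrho([0,y])\ge g(1/r)-2g(y)\ge\frac c\Delta-\frac{C}{M\Delta}\ge\frac c{2\Delta}.$$
Since $R$ is even, $h_R\ge(1-y)^R\varrho([0,y])\ge ce^{-2Ry}/(r\Delta)$.

Suppose instead that $\psi(y)<M\Delta$. Then
$$\sum_{y_j>y}\frac{w_j}{y_j}\le\frac{2\psi(y)}y\le\frac\Delta{2\omega}.$$
So the modes with $y_j\le y$ carry at least half of the sum (10). It follows that $\sum_{y_j\le y}w_jy_j\ge\Delta/(2r^2\omega)$. By (15),
$$h_R\ge\frac{c\,e^{-2Ry}}{r\Delta\cdot r\omega}\ge\frac{c\,e^{-2Ry-r\omega}}{r\Delta}.$$
In both cases $h_R\ge ce^{-9MR\omega}/(r\Delta)$.

*Step 3: from $h_R$ to $h_n$.* It remains to show that
$$h_R\le Ch_n+C2^{-R/2}.\tag{17}$$
For even $n$ this follows from Lemma C.1(2). Let $n$ be odd.

Write $E=E'+E''$, where $E''=\sum_{y_j>1/2}E_j$, and put $q=\operatorname{tr}E''\le\kappa$. By (P2) and (P3),
$$\mathcal TE\succeq\tfrac12E',\qquad\mathcal TE\succeq\kappa^{-1}qE,\qquad\mathcal TE''\preceq\tfrac12E''+\kappa qE .$$
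Since $n-1$ and $R$ are even and $\|\mathcal T\|\le1$, the first two inequalities give
$$\langle E',\mathcal T^RE'\rangle\le\langle E',\mathcal T^{n-1}E'\rangle\le2h_n,\qquad qh_{n-1}\le\kappa h_n .$$
Iterate the third inequality. Use $h_m\le h_{n-1}$ for $m\ge r$, and $h_m\le\kappa$ for $m<r$. This gives
$$\langle E'',\mathcal T^RE''\rangle\le\operatorname{tr}\mathcal T^RE''\le2^{-R}q+\kappa q\sum_{m<R}2^{-(R-1-m)}h_m\le Cqh_{n-1}+C2^{-R/2}.$$
Finally, the quadratic form of $\mathcal T^R$ is nonnegative, so
$$h_R\le2\langle E',\mathcal T^RE'\rangle+2\langle E'',\mathcal T^RE''\rangle.$$
This proves (17). ∎

### C.4 Proof of Theorem 2.2

*Upper bound.* If $r<16$, then (5) and Lemma C.1 give $P(r)\le CP(0)\le C\mathscr F(r)/\Delta$.

If $r\ge16$, split the sum in (5) at $n=r/2-1$. The terms below this point, together with $f_r$, total at most $H_r\mathscr F(r/2)$. Lemma C.2 and (6) bound the remaining terms by the last two terms of $C\Psi_c(r)$.

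*Lower bound.* Since $f_n$ is nonincreasing, (5) and (6) give
$$P(r)\ge c\Big(H_rf_r+S_r\min_{n<r}h_n\Big).$$
By (16), $f_r\ge f_R\ge\mathscr F(2R)-e^{-R}P(0)$. With Lemma C.3 we obtain, for every even $R\ge4r$,
$$P(r)\ge c\,\Psi_{CR/r}(r)-Cr^32^{-R/2}P(0).$$
Take $R/r$ to be an even integer, depending only on $\kappa$ and $A$, so large that $Cr^32^{-R/2}\le A^{-r}$ for all $r\ge1$.

*Past the threshold.* The operators $\mathcal Q$ and $\mathcal N$ are self-adjoint and preserve the cone for every $\gamma$. The norm of $\mathcal Q$ on $\mathbb V$ is attained at some $X=e_je_j^T$, and $\langle X,\mathcal NX\rangle>0$ for this $X$. So $\Lambda>\|\mathcal Q\|$.

If $\gamma B\lambda_1\ge2$, this gives $\Lambda>1$. If $\gamma_c<\gamma<2/(B\lambda_1)$, then $\Lambda>1$ because $\rho>1$.

Now divide $\mathcal Q$, $\mathcal N$ and $E$ by $\Lambda$, and multiply the inner product by $\Lambda$. Then (P1)–(P3) hold with the stated $y_j$ and $w_j$. The operator $I-\mathcal T/\Lambda$ is nonnegative and singular, so the new value of $\rho$ is $1$. The argument above used only (P1)–(P3) and $\rho\le1$, so it applies to $\Lambda^{-r}P(r)$. ∎

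For a scalar Volterra equation with forcing $f_n$ and kernel $k_n$, take $\mathbb V$ to be a coordinate space ordered by its positive orthant. Put
$$E=(w_jy_j)_j,\quad \operatorname{tr}X=\sum_j X_j,\quad \mathcal Q=\operatorname{diag}(1-y_j),\quad \mathcal NX=(\operatorname{tr}X)E,\quad \langle X,X'\rangle=\sum_j \frac{X_jX_j'}{w_jy_j}.$$
Then (P1)–(P3) hold with $\kappa=1$, and (5) is an identity. General mixtures follow by weak approximation at fixed $r$ and fixed kernel norm.

## D Spectrum of $K$: a General Covariance

In this appendix, constants may also depend on $\epsilon_0$, and $d$ is large. Put
$$Y=D^{1/2}W,\qquad \mu=\sum_jp_j\delta_{\lambda_j},\qquad \tau_1=\tau+\sigma_{d_-}.$$
Assumption 2 gives $\tau_1\asymp\tau\asymp d^{-1}\sum_{j>d_+}\sigma_j$. We use three published facts.

- **(G1)** [6] Consider an $n\times d$ matrix of independent $N(0,1/d)$ entries. With probability at least $1-2e^{-du^2/2}$, its $\min\{n,d\}$ singular values lie in $[\,|1-\sqrt{n/d}|-u,\ 1+\sqrt{n/d}+u\,]$.
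- **(G2)** [1] Let $s_1\ge s_2\ge\dots\ge0$, and let the $g_j\sim N(0,I_d/d)$ be independent. With probability at least $1-2e^{-cd}$, all eigenvalues of $\sum_j s_jg_jg_j^T$ lie between $cd^{-1}\sum_j s_j-Cs_1$ and $C(s_1+d^{-1}\sum_j s_j)$.
- **(G3)** [4] A Gaussian vector $Z$, not necessarily centered, satisfies $\Pr\big(|Z|<u(\mathbb E|Z|^2)^{1/2}\big)\le Cu$.

Apply (G1) to the first $d_+$ terms, and (G2) to the terms with $j\ge d_+$. Taking the better of the two lower bounds gives, with probability at least $1-Ce^{-cd}$,
$$\lambda_{\min}\Big(\sum_js_jg_jg_j^T\Big)\ge\frac cd\sum_{j\ge d_+}s_j.\tag{18}$$

### D.1 Eigenvalues and the mass at zero

**Lemma D.1.** *There is an event $\Omega$, of probability at least $1-Ce^{-cd}$, on which the following hold.*

1. *For $k\le\min\{v,d_-\}$, the first $k$ rows of $W$ have singular values in $[c,C]$.*
2. *For $0\le k\le d$, the submatrix of $Y$ formed by the rows after the $k$-th has squared operator norm at most $C(\sigma_{k+1}+\tau)$.*
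3. *$\lambda_j\asymp\bar\lambda_j$ for $j\le\min\{v,d\}$.*
4. *$\mu(\{0\})\ge c\,\mathscr F_0$.*

*Proof.* The first claim follows from (G1). The second follows from (G2) and a union bound.

By the min–max principle, these two claims give $\lambda_j\le C\bar\lambda_j$ for all $j$, and $\lambda_j\ge c\sigma_j$ for $j\le d_-$. Moreover $Y^TY\succeq c\tau I$ by (18), and $\sigma_j\le C\tau$ for $j\geq d_-$. This proves the third claim.

For the last claim we may assume $\tau>0$ and $b\ne0$. Put
$$\tilde D=\operatorname{diag}(\min\{\sigma_j,\tau_1\}),\qquad \tilde u=\tilde D^{1/2}b,\qquad \tilde Y=\tilde D^{1/2}W,$$
and let $\Pi$ be the projection onto $\tilde u^\perp$. By (G2), $\|\tilde Y\|^2\le C\tau$.

The columns of $\Pi\tilde Y$ are independent $N(0,\Pi\tilde D\Pi/d)$. By interlacing, the $j$-th eigenvalue of $\Pi\tilde D\Pi$ is at least $\sigma_{j+1}$ for $j\ge d_+$. So (18) gives $|\Pi\tilde Y\theta|\ge c|\tilde Y\theta|$ for all $\theta$. Consequently
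$$|u_0-Y\theta|\ge|\tilde u-\tilde Y\theta|\ge\max\{c|\tilde Y\theta|,\ |\tilde u|-|\tilde Y\theta|\}\ge c|\tilde u| .$$
Now use $\mu(\{0\})=\min_\theta|u_0-Y\theta|^2$ and $|\tilde u|^2\ge\mathscr F_0$. ∎

### D.2 The spectral measure of the target

For $s>0$ with $s\ge\tau_1$, split the rows into $L=\{j:\sigma_j>s\}$ and $I=\{j:\sigma_j\le s\}$. Then $|L|<d_-$. Subscripts denote restriction to rows, and we abbreviate $(u_0)_I$ to $u_I$. Put
$$T=\frac1d\sum_{j\in I}\sigma_j\in[\tau,2s],\qquad m(s)=|u_I|^2+T|b_L|^2,\qquad \ell(s)=\frac{dT}s .$$
Then
$$\bar\mu([0,s])\asymp m(s)\quad(s\ge\tau_1),\qquad\bar\mu([0,s])\asymp\mathscr F_0\quad(s\le\tau_1).\tag{19}$$

For the upper bound in the first relation, note that $\mathscr F_0\le m(s)$, and that $\mathscr F_{pp}$ contributes at most $|u_I|^2$. In $\mathscr F_{ac}$, the terms with $i\in L$ contribute at most $T|b_L|^2$. Those with $i\in I$ contribute at most $|u_I|^2$, because $d^{-1}\sum_{i<j\le d}\sigma_j\le\sigma_i$.

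For the lower bound, the terms of $m(s)$ with $j\in I$, $j\le d$, occur in $\bar\mu([0,s])$. Those with $j>d$ total at most $C\mathscr F_0$. The second relation follows from $m(\tau_1)\le C\mathscr F_0$.

**Lemma D.2.** *For every $s>0$,*
$$\mathbb E\big[\mathbf 1_\Omega\,\mu([0,cs])\big]\le C\bar\mu([0,s]).$$
*Moreover, for every $\epsilon>0$ there is $M=M(\epsilon,\epsilon_0)$ such that, for every $s>0$,*
$$M^{-1}\mu([0,s/M])\le\bar\mu([0,s])\le M\mu([0,Ms])\tag{20}$$
*holds on $\Omega$ outside an event of probability at most $\min\{\epsilon,\ C/\ell(s\vee\tau_1)\}$. Here $C$ does not depend on $\epsilon$.*

*Proof.* By (19) and Lemma D.1(4), the case $s<\tau_1$ follows from the case $s=\tau_1$. So let $s\ge\tau_1$.

Condition on a $W_L$ whose singular values lie in $[c,C]$. Put
$$G=Y^TY,\qquad G_L=Y_L^TY_L,\qquad \theta=W_L^+b_L.$$
Then $Y_L\theta=(u_0)_L$, $\theta\in\operatorname{Ran}G_L$ and $|\theta|\asymp|b_L|$. The nonzero eigenvalues of $G_L$ are at least $c_1s$, for a constant $c_1\in(0,1]$. On $\Omega$ we have $\|Y_I\|^2\le Cs$. For any vector $\phi$ that does not depend on $W_I$,
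$$\mathbb E|Y_I\phi|^2=T|\phi|^2.\tag{21}$$

*Upper bound.* Put $s'=c_1s/2$ and $\Pi=\mathbf 1_{[0,s']}(G)$. The vector $u_0-Y\theta$ is supported on $I$, and $|\mathbf 1_{[0,s']}(K)Y\theta|\le\sqrt{s'}\,|\Pi\theta|$. So
$$\mu([0,s'])^{1/2}\le|u_I|+|Y_I\theta|+\sqrt{s'}\,|\Pi\theta| .$$
Every $\phi\in\operatorname{Ran}G_L$ satisfies $\phi=(G-Y_I^TY_I)G_L^+\phi$. Therefore
$$|\Pi\phi|\le s'|\Pi G_L^+\phi|+\|Y_I\|\,|Y_IG_L^+\phi| .$$
Iterate this inequality, using $\|s'G_L^+\|\le1/2$. On $\Omega$ we obtain
$$\mu([0,s'])^{1/2}\le CZ_1,\qquad Z_1=|u_I|+\sum_{n\ge0}|Y_I(s'G_L^+)^n\theta| .$$
By (21), $\mathbb EZ_1^2\le Cm(s)$. This proves the bound in expectation. Markov's inequality then gives the left half of (20), with failure probability at most $\epsilon/2$.

*Lower bound.* For real $t$, put $\tilde u(t)=u_0-Y(1-e^{itG_L})\theta$. Its rows in $L$ are $Y_Le^{itG_L}\theta$. Hence
$$\tilde u'(t)=iK\tilde u(t)-iYY_I^T\tilde u_I(t),\qquad \tilde u(0)=u_0 .$$
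Duhamel's formula and the identity $e^{itK}Y=Ye^{itG}$ give
$$(e^{itK}u_0)_I-\tilde u_I(t)=i\int_0^tY_Ie^{i(t-t')G}Y_I^T\,\tilde u_I(t')\,dt' .\tag{22}$$

Fix $\varphi\in C_c^\infty(-1,1)$ with $\varphi(0)=1$ and $0\le\varphi(\lambda)\le1-\lambda$ on $[0,1]$. Write $\varphi(\lambda)=\int\hat\varphi(t)e^{it\lambda}dt$. For $M_1\ge1$, put
$$\phi=\Big(1-\varphi\Big(\frac{G_L}{M_1s}\Big)\Big)\theta,\qquad \Gamma^2=|u_I|^2+T|\phi|^2\ge\frac{c\,m(s)}{M_1^2}.$$
Evaluate (22) at $t/(M_1s)$ and integrate against $\hat\varphi(t)$. On $\Omega$ this gives
$$\mu([0,M_1s])^{1/2}\ge\Big|\Big(\varphi\Big(\frac K{M_1s}\Big)u_0\Big)_I\Big|\ge Z_2-\frac C{M_1}Z_3,$$
where
$$Z_2=|u_I-Y_I\phi|,\qquad Z_3=\int|\hat\varphi(t)|\int_{-|t|}^{|t|}\Big|\tilde u_I\Big(\frac{t'}{M_1s}\Big)\Big|\,dt'\,dt .$$

For $\lambda\ge0$ we have $|1-e^{it\lambda}|\le(2+|t|)(1-\varphi(\lambda))$. With (21), this gives $\mathbb EZ_3\le C\Gamma$, where $C$ does not depend on $M_1$. Also $\mathbb EZ_2^2=\Gamma^2$.

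By (G3) and Markov's inequality, $Z_2\ge c\epsilon\Gamma$ and $Z_3\le C\Gamma/\epsilon$ outside an event of probability $\epsilon/2$. Taking $M_1$ to be a large multiple of $\epsilon^{-2}$ proves the right half of (20).

*The bound $C/\ell$.* The variables $Z_1,Z_2,Z_3$ are Lipschitz functions of the standard Gaussian matrix $\sqrt d\,W_I$. The Lipschitz constant is at most $C\sqrt{s/d}\,|\theta|$ for $Z_1$, and at most $C\sqrt{s/d}\,|\phi|$ for $Z_2$ and $Z_3$. Since $s/d=T/\ell(s)$, the Gaussian Poincaré inequality gives
$$\operatorname{Var}Z_1\le \frac{Cm(s)}{\ell(s)},\qquad\operatorname{Var}Z_2+\operatorname{Var}Z_3\le \frac{C\Gamma^2}{\ell(s)}.$$
Also $\mathbb EZ_2\ge c\Gamma$ by (G3). We may assume that $\epsilon$ is small. Chebyshev's inequality then bounds each of the three exceptional probabilities by $C/\ell(s)$. ∎

### D.3 Proof of Theorem 2.3

Let $F$ be smooth on $[0,\infty)$ and decrease to $0$. Then $\int F\,d\mu=\int_0^\infty\mu([0,s])\,|F'(s)|\,ds$. We claim that on $\Omega$, outside an event of probability $3\epsilon$,
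$$\frac1{2M}\int F(M\lambda)\,\bar\mu(d\lambda)\le\int F\,d\mu\le\frac C\epsilon\int F(c\lambda)\,\bar\mu(d\lambda).\tag{23}$$
The upper bound follows from the first part of Lemma D.2 and Markov's inequality.

For the lower bound, weight the values of $s$ by the deterministic measure $\bar\mu([0,s])\,|F'(Ms)|\,ds$. The expected fraction of this weight on which $\Omega$ occurs and (20) fails is at most $\epsilon$. So the fraction exceeds $1/2$ with probability at most $2\epsilon$. Integrating (20) over the remaining values of $s$ gives the lower bound.

The condition $\gamma B\lambda_1\le2-\epsilon_0$ gives $y_j\asymp\gamma B\lambda_j$ and $w_j\asymp\gamma\lambda_j$. By Lemma D.1(3), with $t=\gamma Br$,
$$\Delta_r\asymp\bar\Delta,\qquad r\omega_r\asymp\frac{\bar\Delta}\chi,\qquad c\,\bar{\mathscr K}(C\vartheta t)\le\frac{\mathscr K(\vartheta r)}{\gamma B}\le C\bar{\mathscr K}(c\vartheta t).$$
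For $t\in[t_0,2t_0]$ we also have
$$\gamma BS_r\asymp\int\frac{t_0\,\mu(d\lambda)}{1+t_0\lambda},\qquad\int e^{-C\vartheta t_0\lambda}\mu(d\lambda)\le\mathscr F(\vartheta r)\le\int e^{-c\vartheta t_0\lambda}\mu(d\lambda) .$$
Apply (23) to these three integrals, using the values of $\vartheta$ given by Theorem 2.2 with $A=4$. Substitute the results into (2). Finally, replace $\epsilon$ by $\epsilon/10$, and take $d_0$ so large that $\Pr(\Omega^c)\le\epsilon/10$. ∎

## E Power-law Asymptotics and Compute-optimal Curves

Put $a=2\alpha$. Constants may now depend on all the parameters listed in Theorem 3.1.

### E.1 Proof of Theorem 3.1

Assumption 2 holds with a smaller $\epsilon_0$, and $\tau\ge cd^{-a}$. For $1\le J\le d$ we have $\Sigma(q)\ge cJ^{1-q}$ and $N\ge cJ^{1-2\beta}$. So these sums change by bounded factors when $J$ does. By (19),
$$\bar\mu([0,1/t])\asymp\Phi,\qquad\bar\mu([0,2s])\le C\bar\mu([0,s]),\qquad\bar\mu([0,1])\asymp P(0).\tag{24}$$
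In particular, $\bar{\mathscr F}(\vartheta t)\asymp\Phi$ for each fixed $\vartheta$.

*Uniformity in time.* For $\tau_1\le s\le\max\{1,\tau_1\}$ we have $\ell(s)\ge cs^{-1/a}$. Apply (20), with a parameter $\epsilon'$, at the distinct points $s=2^{-i}\vee\tau_1$, $i\ge0$. The exceptional probabilities $\min\{\epsilon',Cs^{1/a}\}$ sum to at most $C\epsilon'\log(1/\epsilon')$.

Choose $\epsilon'$ small. By monotonicity, (24) and Lemma D.1(4), with probability at least $1-\epsilon$,
$$\mu([0,s])\asymp\bar\mu([0,s])\qquad\text{for all }s\ge0 .$$
On this event, the proof in Section D.3 applies to all $t$ at once. Moreover
$$P(r)\ge f_r\ge4^{-r}\mu([0,\lambda_1/4])\ge c\,4^{-r}P(0),$$
so the subtracted term can be dropped. It remains to evaluate (3).

We always have $t\bar{\mathscr K}(\vartheta t)\le C\chi\le C\bar\Delta$. So the bracket in (3) is at most $C/t$. Any part of $\bar S$ that is $O(t\Phi)$ is therefore absorbed by the first term of (3).

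*Late times, $t\ge1/\tau$.* Here $\bar\Delta\asymp\delta+\gamma d/t$, and
$$\bar S\le t\,\bar\mu([0,\tau])+2\sum_{\sigma_j>\tau}b_j^2\le Ct\mathscr F_0\le Ct\Phi .$$
This gives the second line of (4).

*Early times, $1\le t\le1/\tau$.* Here $J\asymp t^{1/a}$. Splitting each sum at $j=J$ gives
$$\bar\Delta\asymp\delta+\gamma\Sigma(a),\qquad\bar S\asymp N+t\Phi,\qquad\bar{\mathscr K}(\vartheta t)\asymp\frac\chi t\asymp\gamma\big(\Sigma(2a)+d\tau^2\big).$$
Since $e^{-\vartheta\bar\Delta/\chi}\le C\chi/\bar\Delta$, the second term in the bracket of (3) is dominated by the first. The term $d\tau^2$ can also be dropped. Indeed $\gamma d\tau\le C\bar\Delta$ and $N\tau\le\Phi$, so $\gamma Nd\tau^2/\bar\Delta^2\le C\Phi/\bar\Delta$. What remains is the first line of (4). ∎

### E.2 Proof of Proposition 3.2

By Proposition 2.1 and Lemma D.1, $\gamma\asymp1$ and $\delta\asymp\mathfrak f^{-\zeta}$. Put
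$$\nu=1-\frac1a,\qquad p=\frac{a+2\beta-1}a,\qquad x_1=\frac a{a+1}.$$
Write $d=\mathfrak f^{1-x}$, so that $t\asymp\mathfrak f^x$. Let $\mathfrak f^{-e(x)}$ be the order of the right side of (4).

For $x\ge x_1$, the second line of (4) applies. There $\Phi$ is a negative power of $d$ and the denominator decreases with $x$, so $e$ is strictly decreasing.

For $x\le x_1$, the running margin is of order $\mathfrak f^{-g}$ with $g=\min\{\zeta,\nu x\}$. Since $\nu x_1=(a-1)/(a+1)$, we have $g=\min\{\bar\zeta,\nu x\}$.

*Case $0<\beta<1/2$.* Here $\Phi\asymp t^{-p}$ and $N\Sigma(2a)\asymp t^{-p-\nu}$. So the first term of (4) dominates, and $e(x)=px-g$. This is strictly increasing because $p>\nu$. The optimum is therefore $x=x_1$, which gives the first row of the table.

*Case $\beta>1/2$.* Here $N\asymp1$, $\Phi\asymp t^{-p}+t^{-\nu}/d$ and $\Sigma(2a)\asymp t^{-1-\nu}$. So
$$e(x)=\min\{px,\ (1+\nu)x-g,\ 1-x/a\}-g .$$
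For $x\le\bar\zeta/\nu$ this equals $x/a$, which is increasing.

For $\bar\zeta/\nu\le x\le x_1$ we have $g=\bar\zeta$. The first two entries of the minimum then increase, and the third decreases. The first two meet the third at $\alpha/(\alpha+\beta)$ and $(1+\bar\zeta)/2$, respectively. Both points are at most $x_1$, and the second is at least $\bar\zeta/\nu$. So the unique maximum of $e$ is at
$$x^\star=\max\Big\{\frac\alpha{\alpha+\beta},\ \frac{1+\bar\zeta}2\Big\}.$$
Then $\xi=1-x^\star$ and $\eta=1-x^\star/a-\bar\zeta$, which gives the last two rows. ∎
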